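# A Short Proof of the Rates of Complexity Penalized Support Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the two rate theorems of Klemelä (2004) for estimating the support of a uniform density by penalized excess mass. The theorems cover boundary fragments of Hölder smoothness $0<s\le1$ in dimension $d\ge2$, and planar star shaped sets of smoothness $1<s\le2$. Suppose that the partitions are fine enough, the excess mass level lies in $(0,1)$, and the penalty per cell is a large enough multiple of $\log n/n$. Then the expected volume of the symmetric difference is $O((\log n/n)^{s/(s+d-1)})$, without knowledge of $s$. The only probabilistic tool is the moment generating function of a binomial variable. The approximation bounds are proved directly, from one refinement procedure shared by the two models.

**Mathematics Subject Classification:** 62G07
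**Key Words:** adaptive estimation, dyadic partitions, excess mass, oracle inequality, wedgelets.
**Short title:** Rates of Support Estimation

## 1 Introduction

Klemelä (2004) estimates the support of a density by a union of cells from a dyadic partition, chosen to minimize a penalized excess mass criterion. His block estimator uses boxes. His half block estimator may also cut a rectangle once along a chord. His main results, Theorems 2 and 3 of that paper, give adaptive rates for uniform densities on Hölder boundary fragments and on planar star shaped sets. We will prove both results, for the same estimators, classes and parameter ranges, and with the same power of the logarithm.

The earlier arguments closest to ours fall into three groups.

1. *Uniform deviation bounds.* The original proof compares the empirical process at the estimator and at an oracle set. It introduces a weighted deviation event, bounds its probability by counting the sets of each complexity, and integrates the tail. For tree classifiers, Binev, Cohen, Dahmen and DeVore (2014) combine variance dependent deviation bounds with a margin condition.

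2. *Exponential moments summed with Kraft weights.* This method goes back to Barron and Cover (1991), and was developed by Li (1999) and Zhang (2006). For a general loss it controls an exponentially transformed risk. Grünwald and Mehta (2020) give conditions under which one can return to the ordinary risk.

3. *Refinement along the boundary.* Splitting only the cells that meet the boundary, and cutting the last ones by chords, is the wedgelet construction of Donoho (1999). The original proof for star shaped sets rests on three lemmas of that paper. Demaret, Friedrich, Liebscher and Winkler (2013) give elementary proofs for boundaries that are graphs. Scott and Nowak (2006) use refinement along the boundary for dyadic decision trees, including boundaries of smoothness below one.

We take the method of the second group and the construction of the third. Our contribution is the short proof that results. The main observation is that the random part of the criterion is a single binomial variable, the number of observations that a set misses. The loss can therefore be written as the criterion plus a term whose exponential moment is immediate. The oracle inequality follows by taking the expectation of one pointwise inequality. No centered empirical process, deviation event, variance bound or tail integration is needed. On the geometric side, connectedness decides which cells to keep, so a curved boundary need not be divided into graphs over the coordinate axes. None of the results cited above is used in the proofs.

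Section 2 recalls the estimators, Section 3 states the theorems, and Section 4 contains the proofs.

We write $\operatorname{mes}$ for Lebesgue measure, $P_n$ for the empirical measure, $\log$ for the natural logarithm, and $d_1(A,B)=\operatorname{mes}(A\Delta B)$. The letter $C$ denotes constants that depend only on the dimension and on the class parameters $L,\gamma$ introduced below. Its value may change between occurrences. Overlaps of cells along their boundaries are null sets and are ignored.

## 2 Definition of the estimators

Let $X_1,\dots,X_n$ be iid observations from a density $f$ with support $S\subset[0,1]^d$, where $d\ge2$.

### 2.1 Block estimator

**Set of partitions.** Fix $a>0$ and put $J_n=\lceil a(d-1)^{-1}\log_2n\rceil$. A partition is *admissible* if it is obtained from $\{[0,1]^d\}$ by repeatedly halving a box along a side longer than $2^{-J_n}$.

**Collection of sets.** A *candidate* is obtained by marking some of the cells of an admissible partition. We identify a candidate $A$ with its family of marked cells, and use the same letter for their union. The number of marked cells is $D(A)$.

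**The estimator.** For $\lambda,\alpha>0$, the block estimator $\hat A_n$ is a candidate that minimizes
$$
\mathcal E_n(A)=-P_n(A)+\lambda\operatorname{mes}(A)+\alpha D(A). \tag{1}
$$
Ties may be broken by any measurable rule.

### 2.2 Half block estimator

Let $d=2$, fix $a,b>0$, and put
$$
\tilde J_n=\lceil (a/2)\log_2n\rceil,\qquad \delta=2^{-\lceil (b/3)\log_2n\rceil}.
$$
A rectangle may now be halved along any side longer than $2^{-\tilde J_n}$. It may also be divided by a *skew split*, that is, along a chord joining two of its grid points. The *grid points* of a rectangle are its vertices and the points that divide its sides into steps of length $\delta$. The two pieces of a skew split are not divided again.

Candidates are defined from these partitions as before. The half block estimator $\tilde A_n$ is a candidate that minimizes (1).

## 3 Rates of convergence of the estimators

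In both theorems $f$ is the uniform density on $S$, and
$$
0<\lambda<1,\qquad \alpha=C_\alpha\frac{\log n}{n},\qquad r=\frac{s}{s+d-1}.
$$
The constants $L>0$ and $\gamma>0$ are fixed.

### 3.1 Block estimator

For $0<s\le1$, let $\mathcal F_s$ consist of the uniform densities on the boundary fragments
$$
S=\{x\in[0,1]^d: x_d\le h(x_1,\dots,x_{d-1})\},
$$
where $h:[0,1]^{d-1}\to[\gamma,1]$ satisfies $|h(u)-h(v)|\le L\|u-v\|^s$.

**Theorem 1** *Let $d\ge2$, $0<s\le1$, $a\ge1$, and $(1-\lambda)C_\alpha>ad/(d-1)$. Then*
$$
\limsup_{n\to\infty}\,(n/\log n)^r\sup_{f\in\mathcal F_s}E_f\,d_1(\hat A_n,S)<\infty .
$$

### 3.2 Half block estimator

Identify $\mathbf R^2$ with the complex plane. For $1<s\le2$, let $\tilde{\mathcal F}_s$ consist of the uniform densities on the star shaped sets
$$
S=\{\mu+ue^{i\phi}:0\le u\le h(\phi),\ 0\le\phi<2\pi\}\subset[0,1]^2,
$$
where $\mu\in\mathbf R^2$ and $h:[0,2\pi)\to[\gamma,1/2]$ satisfies $|h'(\phi)-h'(\psi)|\le L|\phi-\psi|^{s-1}$. Klemelä takes $\gamma=0.1$. As in his definition, $h$ need not be periodic, so the boundary may have a corner or a radial jump at $\phi=0$.

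**Theorem 2** *Let $d=2$, $1<s\le2$, $a\ge1$, $b\ge2$, and $(1-\lambda)C_\alpha>a+2b/3$. Then*
$$
\limsup_{n\to\infty}\,(n/\log n)^r\sup_{f\in\tilde{\mathcal F}_s}E_f\,d_1(\tilde A_n,S)<\infty .
$$

**Remark 1.** These are Theorems 2 and 3 of Klemelä (2004), with "$C_\alpha$ sufficiently large" made explicit. The thresholds do not involve $s$, $L$ or $\gamma$. The rates are minimax up to the logarithmic factor; for the lower bounds, which we do not need, see Korostelev and Tsybakov (1993).

**Remark 2.** The proof also avoids two steps that need repair in the original manuscript. Its inequality (29) has an exponent of order $nw$ for variables bounded by $1/w$, whereas Hoeffding's inequality gives order $nw^2$. Its Lemma 8 counts each column under a step function as one cell, although such a column is in general not a dyadic box.

## 4 Proofs

Section 4.1 bounds the risk by the error and complexity of any fixed candidate. Section 4.2 constructs a good candidate, and Section 4.3 chooses its resolution.

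### 4.1 Oracle inequality

The first lemma applies to both estimators.

**Lemma 3** *Let $f$ vanish outside $S$ and satisfy $1\le f\le M$ on $S$. Let $0<\lambda<1$ and $t=1-\lambda$. Suppose that $N$ different cells occur in the admissible partitions, and that $nt\alpha\ge\log N$. Then a minimizer $\hat A$ of (1) satisfies, for every fixed candidate $B$,*
$$
\min\{\lambda,t/2\}\,E_f\,d_1(\hat A,S)\le M\,d_1(B,S)+\alpha D(B)+\frac{e}{nt}.
$$

*Proof.* Define
$$
\begin{aligned}
G(A)&=P_n(A^c)-\lambda\operatorname{mes}(S\setminus A)+\lambda\operatorname{mes}(A\setminus S)+\alpha D(A),\\
Z(A)&=(1-t/2)\operatorname{mes}(S\setminus A)-P_n(A^c)-\alpha D(A).
\end{aligned}
$$
Since $G=\mathcal E_n+1-\lambda\operatorname{mes}(S)$, we have $G(\hat A)\le G(B)$. Adding the two definitions and using $x\le e^x$ gives, for every sample,
$$
\frac t2\operatorname{mes}(S\setminus\hat A)+\lambda\operatorname{mes}(\hat A\setminus S)
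=G(\hat A)+Z(\hat A)\le G(B)+\frac1{nt}\sum_Ae^{ntZ(A)}, \tag{2}
$$
where the sum is over all candidates.

We take expectations in (2). The bounds $f\le M$ and $\lambda\le M$ give $E_fG(B)\le M\,d_1(B,S)+\alpha D(B)$. For fixed $A$, the variable $nP_n(A^c)$ is binomial with success probability $p\ge\operatorname{mes}(S\setminus A)$. As $1-e^{-t}\ge t(1-t/2)$,
$$
E_fe^{-ntP_n(A^c)}=\bigl(1-p(1-e^{-t})\bigr)^n\le e^{-nt(1-t/2)\operatorname{mes}(S\setminus A)} .
$$
Hence $E_fe^{ntZ(A)}\le e^{-nt\alpha D(A)}\le N^{-D(A)}$. Each candidate is a subfamily of the $N$ cells, so
$$
\sum_AN^{-D(A)}\le(1+1/N)^N\le e. \qquad\square
$$

It remains to bound $N$. There are fewer than $2^{J+1}$ dyadic intervals of length at least $2^{-J}$ in $[0,1]$. For the half block estimator this gives at most $16n^a$ rectangles. Each has at most $4/\delta\le8n^{b/3}$ grid points, and a piece of a skew split is determined by a rectangle and an ordered pair of distinct grid points. Thus
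$$
N\le4^dn^{ad/(d-1)}\quad\text{(block)},\qquad N\le2^{10}n^{a+2b/3}\quad\text{(half block)}. \tag{3}
$$

### 4.2 A bound for the theoretical error-complexity

Fix $0<\sigma\le1$. Let $\mathcal G_j$, $j\ge0$, be the regular partition of $[0,1]^d$ into boxes with side $2^{-j}$ in the first $d-1$ directions and side $2^{-\lfloor\sigma j\rfloor}$ in the last. Given a set $\Gamma\supset\partial S\cap(0,1)^d$, call a box *crossed* if its interior meets $\Gamma$.

**Lemma 4** *Suppose that, for every $j$, at most $K2^{j(d-1)}$ boxes of $\mathcal G_j$ are crossed. Then for every $k\ge0$ there is a partition, obtained by halvings, into at most $(1+2^dK)2^{k(d-1)}$ boxes with sides at least $2^{-k}$. Each of its boxes either is a crossed box of $\mathcal G_k$, or has its interior contained in $S$ or in $S^c$.*

*Proof.* Start from $\mathcal G_0$. For $j=0,\dots,k-1$, replace each crossed box of $\mathcal G_j$ in the current partition by the at most $2^d$ boxes of $\mathcal G_{j+1}$ inside it. Altogether this adds at most $2^dK\sum_{j<k}2^{j(d-1)}\le2^dK2^{k(d-1)}$ boxes. The crossed boxes that remain belong to $\mathcal G_k$. The interior of any other box is connected and misses $\partial S$, so it lies in $S$ or in $S^c$. $\square$

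In both models we use this partition and mark the uncrossed boxes whose interiors lie in $S$. Errors can then occur only in crossed boxes of $\mathcal G_k$. Write $\varepsilon=2^{-k}$.

**Lemma 5** *Let $f\in\mathcal F_s$, $0<s\le1$, and $k\le J_n$. There is a block candidate $B$ with $D(B)\le C\varepsilon^{1-d}$ and $d_1(B,S)\le C\varepsilon^s$.*

*Proof.* Take $\sigma=s$ and let $\Gamma$ be the graph of $h$. Over a cube of side $2^{-j}$, the oscillation of $h$ is at most $L\sqrt d\,2^{-\lfloor sj\rfloor}$. So each of the $2^{j(d-1)}$ columns of $\mathcal G_j$ contains at most $K=L\sqrt d+2$ crossed boxes. Apply Lemma 4 and leave the crossed boxes unmarked. Their total volume is at most $K2^{-\lfloor sk\rfloor}\le2K\varepsilon^s$. $\square$

**Lemma 6** *Let $f\in\tilde{\mathcal F}_s$, $1<s\le2$, $k\le\tilde J_n$, and $\delta\le\varepsilon^s$. There is a half block candidate $B$ with $D(B)\le C\varepsilon^{-1}$ and $d_1(B,S)\le C\varepsilon^s$.*

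*Proof.* **The boundary is short.** By the mean value theorem $|h'|\le1/2$ at some point, so $|h'|\le1/2+2\pi L$ everywhere. Extend $h$ and $h'$ continuously to $2\pi$, and put $c(\phi)=\mu+h(\phi)e^{i\phi}$. The derivative $c'=(h'+ih)e^{i\phi}$ is nonzero, bounded by $C$, and Hölder of order $s-1$ with constant $C$. Hence
$$
|c(\psi)-c(\phi)-(\psi-\phi)c'(\phi)|\le C|\psi-\phi|^s,\qquad \phi,\psi\in[0,2\pi]. \tag{4}
$$
Let $\Gamma$ consist of the curve $c$ and the radial segment $I$ from $c(2\pi)$ to $c(0)$. Then $\Gamma$ contains $\partial S$, has length at most $C$, and stays at distance at least $\gamma$ from $\mu$.

Take $\sigma=1$. An arc shorter than $2^{-j}$ meets the interiors of at most four squares of $\mathcal G_j$. So a curve of length $l$ meets the interiors of at most $4(1+2^jl)$ of them, and Lemma 4 applies with $K=C$. We are left with at most $C/\varepsilon$ crossed squares of side $\varepsilon$.

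**It is nearly straight in all but $C$ squares.** Put $\theta=3\varepsilon/\gamma$. Two points of $\Gamma$ in the same square subtend an angle $\omega\in[0,\pi]$ at $\mu$ with $2\gamma\sin(\omega/2)\le\sqrt2\,\varepsilon$. Thus $\omega\le\pi\sin(\omega/2)\le\theta$.

Leave unmarked the squares whose interiors contain a point $c(\phi)$ with $\phi\le\theta$ or $\phi\ge2\pi-\theta$. These points form two arcs of length at most $C\varepsilon$. So there are at most $C$ such squares, and their area is at most $C\varepsilon^2\le C\varepsilon^s$.

Let $Q$ be any other crossed square, with interior $Q^\circ$. We claim that $\Gamma\cap Q^\circ$ lies within distance $C\varepsilon^s$ of a line $\ell$ that meets $Q^\circ$. If $\Gamma\cap Q^\circ\subset I$, take the line containing $I$. Otherwise $Q^\circ$ contains a point $c(\phi)$ with $\theta<\phi<2\pi-\theta$. By the angle bound, every point of $\Gamma\cap Q^\circ$ is then of the form $c(\psi)$ with $|\psi-\phi|\le\theta$. By (4), the tangent at $c(\phi)$ will do.

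**One split suffices in each of these squares.** Cut $Q$ along $\ell$, and let $T$ be the strip of points within distance $C\varepsilon^s$ of $\ell$. For each of the two pieces, the part of its interior outside $T$ is convex and misses $\partial S$. That part therefore lies in $S$ or in $S^c$. Mark the piece if that part lies in $S$. The error in $Q$ is at most $\operatorname{mes}(Q\cap T)\le C\varepsilon^{1+s}$.

To make the cut admissible, move the two ends of the chord, one after the other, along their sides to a nearest grid point. Each move transfers from one piece to the other a triangle of base at most $\delta$ and height at most $\varepsilon$. This adds at most $\delta\varepsilon\le\varepsilon^{1+s}$ to the error. If one piece vanishes, keep $Q$ whole, with the mark of the other piece. (If chords parallel to an axis are not accepted as skew splits, move one end of such a chord a further step, at the cost of one more triangle.)

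The cuts at most double the number of cells. Summing the errors over the at most $C/\varepsilon$ squares completes the proof. $\square$

### 4.3 Finishing the proofs

We prove Theorems 1 and 2 together. The density equals $1/\operatorname{mes}(S)$ on $S$, so $1\le f\le M$ there, with $M=1/\gamma$ for boundary fragments and $M=1/(\pi\gamma^2)$ for star shaped sets. By (3) and the assumption on $C_\alpha$, we have $nt\alpha=(1-\lambda)C_\alpha\log n\ge\log N$ for all large $n$, independently of $f$. Thus Lemma 3 applies.

Let $n\ge3$ and $\rho=(\log n/n)^r$. Choose the integer $k\ge0$ with
$$
2^k\le(n/\log n)^{1/(s+d-1)}<2^{k+1}.
$$
Then $\varepsilon=2^{-k}$ satisfies
$$
\rho\le\varepsilon^s\le4\rho,\qquad \alpha\varepsilon^{1-d}\le C_\alpha\rho .
$$
Since $a\ge1$ and $k\le(\log_2n)/(s+d-1)$, we have $k\le J_n$ in Theorem 1 and $k\le\tilde J_n$ in Theorem 2. In Theorem 2 we also have $b\ge2$ and $r\le2/3$, so $\delta\le n^{-2/3}\le\rho\le\varepsilon^s$.

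Insert the candidate $B$ of Lemma 5 or Lemma 6 into Lemma 3. As $1/n\le\rho$, the corresponding estimator $\hat A$ satisfies
$$
\min\Bigl\{\lambda,\frac{1-\lambda}2\Bigr\}\,E_f\,d_1(\hat A,S)\le\Bigl(C(M+C_\alpha)+\frac e{1-\lambda}\Bigr)\Bigl(\frac{\log n}n\Bigr)^r
$$
for all large $n$, uniformly over the class. Both theorems follow. $\square$
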